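# The Third Question: Tight Worst-Case Bounds for Noisy Verification under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Students report their own competence, and a teacher may check a report by asking $k$ independent questions. Honest reporting must be optimal, and no grade may be negative. An unchecked student gets at least what she reported, and an honest student gets at least her competence in expectation.

If grades may be inflated by $\beta$ on average, what fraction of the students can be spared the check? We answer this for the worst distribution of competence on $[0,1]$, up to a factor $1+o(1)$ as $\beta\to0$, uniformly in $k$. One question spares a fraction $\beta\ln(1/\beta)$, and two spare $(1+\sqrt2)\beta\ln(1/\beta)$. At three questions the exponent changes, and the fraction becomes $3^{1/3}(\beta\ln(1/\beta))^{2/3}$. Perfect verification spares $2\sqrt\beta$, and matching it takes order $\beta^{-1/4}/\ln(1/\beta)$ questions.

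**Keywords:** mechanism design; auditing; limited liability; scoring rules

## 1 Introduction

A principal wants to grade agents according to a competence that only they know. Every agent prefers a higher grade, so some reports must be audited. The principal can reduce the number of audits by tolerating *bias*, that is, by giving honest agents somewhat more than they deserve.

Meir, Wagner and Ben-Porat [10] introduced this tradeoff and solved it for audits that reveal competence exactly. For audits that return a noisy score, their mechanisms with a nontrivial tradeoff need either negative grades or the exact histogram of types. They conjectured that under *limited liability*, where grades are nonnegative, no valid mechanism improves on a lottery between auditing everyone and giving everyone full marks. They named a tight bound for noisy verification as their main open problem.

We give a tight worst-case bound under limited liability. We also let an audit consist of $k$ independent questions, while still counting the number of agents who are called in. The noisy model of [10] is the case $k=1$, and their deterministic model corresponds to $k=\infty$.

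One might expect the tradeoff to improve gradually with $k$, as the variance of the average score does. Instead, a second question improves only a constant, while a third changes the exponent. The reason is that the agent's expected grade is a polynomial of degree at most $k$ in her competence. Skipping audits without adding bias requires a shape that first appears in degree three.

### 1.1 Related Work

Random audits with bounded penalties go back to Border and Sobel [4] and Mookherjee and Png [11]. Snyder [14] bounds their benefit for a risk-neutral agent with limited liability. Without transfers, Ben-Porath, Dekel and Lipman [2] allocate an object using costly verification, and Brzustowski and Erlanson [5] set allowances under a limit on the number of audits. In these models an audit reveals the type.

Caragiannis et al. [6] and Ball and Kattwinkel [1] study tests that detect a lie only with some probability, but do not minimize how often a test is given. The closest work to ours is [10], whose requirements and objectives we adopt. We know of no earlier tight bound on its noisy tradeoff.

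*Elicitation from several observations.* Several independent observations make an expected score a polynomial in the underlying distribution. Frongillo, Chen and Kash [9] and Casalaina-Martin et al. [7] use this fact to elicit statistics that cannot be elicited from one observation. We borrow it for a different purpose, since one observation already suffices to elicit a mean.

Three other ingredients are standard. Tangents of a convex function form a proper scoring rule (Savage [13]). Our lower bounds integrate the incentive constraints by parts, following Myerson [12]. Our hard distributions make the designer nearly indifferent among her options, as in robust pricing [3].

### 1.2 Our Contribution

Let $S_k(\beta)$ be the fraction of audits that can be saved on every type distribution, using $k$ questions and expected bias at most $\beta$. Section 2 gives the formal definition. Put
$$D_k:=\binom{k-1}{2},\qquad \Phi(\theta):=3^{1/3}\big(\theta\ln(e+1/\theta)\big)^{2/3}.$$

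**Theorem 1.1.** *Under limited liability, as $\beta\to0$:*

1. $S_1(\beta)=(1+o(1))\,\beta\ln(1/\beta)$;
2. $S_2(\beta)=(1+\sqrt2+o(1))\,\beta\ln(1/\beta)$;
3. $S_k(\beta)=(1+o(1))\min\{2\sqrt\beta,\ \Phi(\beta\sqrt{D_k})\}$, *uniformly over all $k\ge3$.*

For a fixed $k\ge3$, the last expression is asymptotic to $(3D_k)^{1/3}(\beta\ln(1/\beta))^{2/3}$.

Each part is proved by an explicit mechanism and an explicit hard distribution. The mechanisms use the type distribution only to tune one parameter, and are valid even if that distribution is wrong. The lower bounds on verification allow the principal to know the distribution and to offer unbounded rewards.

Part 1 shows that the conjecture of [10] is false, but that in the worst case it understates the saving by only a logarithmic factor. Section 3 isolates the role of the third question. Section 4 proves parts 1 and 2, and Section 5 proves part 3, which is our main result.

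## 2 Setting

An agent has a private type $t\in[0,1]$, drawn from a distribution $p$. She submits a report $x\in[0,1]$ and maximizes her expected grade. All functions are measurable.

*Verification.* An audit returns independent scores $s=(s_1,\dots,s_k)\in[0,1]^k$, each with mean $t$. Their distribution is otherwise arbitrary and unknown to the principal.

*Mechanisms.* Given a report $x$, a mechanism $M$ skips the audit with probability $\delta(x)$ and awards $M_G(x,\bot)$. Otherwise it observes $s$ and awards $M_G(x,s)$. Let $\bar g_t(x)$ be the expected grade of type $t$ when she reports $x$.

*Hard requirements.* Following [10], a mechanism is *valid* if the following hold for every type and score distribution.

- **HR1.** Reporting $t$ maximizes $\bar g_t$.
- **HR2′.** $M_G(x,\bot)\ge x$ and $\bar g_t(t)\ge t$.
- **HR3.** All grades are nonnegative.

*Soft requirements.* Write
$$B_x(t):=\bar g_t(x)-t,\qquad b(t):=B_t(t).$$
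The expected bias is $\mathrm{bias}(M,p):=E_p[b(t)]$, under the worst score distributions. The *saving* is $\mathrm{sav}(M,p):=E_p[\delta(t)]$, which is one minus the verification rate. We study
$$S_k(\beta):=\inf_p\ \sup\{\mathrm{sav}(M,p): M\text{ is valid and }\mathrm{bias}(M,p)\le\beta\}.$$

*Binary scores suffice.* Any impossibility for scores in $\{0,1\}$ applies to the general model. Conversely, a mechanism for binary scores extends to general ones: replace each $s_i$ by an independent coin with mean $s_i$, and award the average of the resulting grade. The coins are independent with mean $t$, so every $\bar g_t(x)$ is preserved. We therefore assume binary scores from now on.

*Many agents.* Our mechanisms treat each agent separately. Our lower bounds also cover mechanisms that consult other agents' reports, provided types are i.i.d. and scores are independent across agents. Indeed, picking an agent at random and averaging over the others gives a valid single-agent mechanism with the same bias and saving.

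*Polynomial form.* The *Bernstein coefficients* of a polynomial $f$ of degree at most $k$ are the numbers $c_j$ in the expansion $f(t)=\sum_{j=0}^k c_j\binom kj t^j(1-t)^{k-j}$.

**Lemma 2.1.** *In a valid mechanism each $B_x$ is a polynomial of degree at most $k$, and*

- *(i) $b(t)\ge0$ and $B_x(t)\le b(t)$ for all $x,t$;*
- *(ii) all Bernstein coefficients of $t+B_x(t)$ are at least $x\delta(x)$. In particular, $x\delta(x)\le B_x(0)$.*

*Conversely, if $\delta(x)<1$ and $B_x$ satisfies (ii), then $B_x$ is realized by nonnegative grades with $M_G(x,\bot)=x$.*

*Proof.* Condition (i) restates HR1 and the second half of HR2′. Let $g_j$ be the average of $M_G(x,s)$ over the vectors $s$ with $j$ ones. The $j$th Bernstein coefficient of $t\mapsto\bar g_t(x)$ is
$$c_j=\delta(x)M_G(x,\bot)+(1-\delta(x))g_j\ge x\delta(x).$$
For the converse, award $(c_j-x\delta(x))/(1-\delta(x))$ for $j$ correct answers. ∎

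*The deterministic benchmark.* Define $S_\infty$ in the same way for audits that reveal $t$.

**Proposition 2.2.** *For $0<\beta<1$ and every $k$, we have $S_k(\beta)\le S_\infty(\beta)=2\sqrt\beta-\beta$.*

*Proof.* Let $p(0)=\sqrt\beta$ and $p(1)=1-\sqrt\beta$. Under either kind of audit, type $0$ earns at least $\delta(1)$ by reporting $1$. Hence $\delta(1)\le b(0)\le\sqrt\beta$, and the saving is at most $2\sqrt\beta-\beta$.

For the other direction we use the cutoff mechanism of [10, Section 3.1]. For each $\gamma\in(0,1]$ it is valid under deterministic verification, with $b(t)=(\gamma-t)^+$ and $\delta(t)=\min\{1,\gamma/t\}$. Thus $\delta\ge\gamma+(1-\gamma)b/\gamma$. If $\gamma=1$ meets the bias bound, no audit is needed. Otherwise some $\gamma$ has bias exactly $\beta$, and it saves at least $\gamma+\beta/\gamma-\beta\ge2\sqrt\beta-\beta$. ∎

## 3 Unbiased Grading

Suppose that $b$ vanishes near a report $x\in(0,1)$. By (i), $B_x$ touches zero from below at $x$. By (ii), the audit can be skipped only if $B_x(0)>0$. This calls for a double root at $x$ and a further root to its left, so the degree must be at least three.

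**The Cubic Cutoff (CC) mechanism.** The mechanism takes $\gamma\in(0,1)$ and uses three questions.

- A report $x\le\gamma$ is never audited and receives $\gamma$.
- For $x>\gamma$, set $\delta(x)=\gamma x/3$ and $M_G(x,\bot)=x$. The audited grade is $(\Gamma_x(s)-x\delta(x))/(1-\delta(x))$, where
$$\Gamma_x(s):=\frac13\sum_{i=1}^3\Big[s_i+\frac13(\gamma-s_i)\prod_{j\ne i}(s_j-x)\Big].$$

**Proposition 3.1.** *CC is valid, and $b(t)=(\gamma-t)^+$.*

*Proof.* Each partial derivative of $\Gamma_x$ is $\frac13$ plus three terms of absolute value at most $\frac19$. Hence $\Gamma_x(s)\ge\Gamma_x(0,0,0)=x\delta(x)$, and grades are nonnegative.

We have $B_x(t)=\gamma-t$ for $x\le\gamma$, and $B_x(t)=\frac13(\gamma-t)(t-x)^2$ for $x>\gamma$. Both are at most $(\gamma-t)^+$, with equality when $x=t$. ∎

**Theorem 3.2.** *Let $p$ be an atomless distribution on $[\gamma,1]$, where $0<\gamma<1$. If $k\le2$, every valid mechanism with zero bias has zero saving. If $k\ge3$, CC has zero bias and saves $\gamma E_p[t]/3$.*

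*Proof.* The second claim follows from Proposition 3.1. For the first, the set $Z=\{t:b(t)=0\}$ has probability one. All but countably many of its points are limits of $Z$ from both sides. At such a point $x$ we have $B_x(x)=0$ and $B_x\le0$ on $Z$, so $B_x'(x)=0$. Therefore $B_x(t)=A(t-x)^2$ with $A\le0$, and (ii) gives $\delta(x)=0$. ∎

*Example.* Let competence be uniform on $[0.6,1]$, and require unbiased grades. With two questions everyone must be audited. With three, CC excuses 16% of the class.

## 4 Verification with One or Two Questions

### 4.1 Mechanisms

Both mechanisms in this subsection satisfy $\delta=\lambda b$. Each unit of bias thus buys $\lambda$ units of saving, whatever the type distribution.

**The Exponential Verification (EV) mechanism.** Given $\lambda>0$ and $A\in(0,1]$:

- $\delta(x):=Ae^{-\lambda x}$;
- $M_G(x,\bot):=x+1/\lambda$;
- $M_G(x,s):=s_1$.

**Proposition 4.1.** *EV is valid, and $S_1(\beta)\ge(1-o(1))\beta\ln(1/\beta)$.*

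*Proof.* The line $B_x(t)=\delta(x)(x+1/\lambda-t)$ is tangent at $x$ to the positive convex function $b(t)=Ae^{-\lambda t}/\lambda$. So EV is valid and $\delta=\lambda b$.

Let $\lambda$ solve $e^{-\lambda}/\lambda=\beta$, so that $\lambda\sim\ln(1/\beta)$. For $A=1$ the bias is at least $\beta$ on every $p$. Reduce $A$ until it equals $\beta$. The saving is then $\lambda\beta$. ∎

A lottery between auditing everyone and giving everyone full marks saves at most $\beta/(1-E_p[t])$. For every $p$ with mean below $1$, EV does better once $\beta$ is small. This disproves the conjecture of [10].

With two questions we can offer quadratic bets. Write
$$x^*:=\sqrt{1-x^2},\qquad v(x):=x+x^*\in[1,\sqrt2],\qquad \phi_u(t):=(u-t)^2-(1-t^2).$$
For $u\ge1$, we have $\phi_u(t)\ge0$ exactly when $u\ge v(t)$.

**The Quadratic Verification (QV) mechanism.** Given $\lambda\ge1$ and $A\in(0,1/5]$, apply Lemma 2.1 to:

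- $B_x(t):=A\int_{v(x)}^\infty\lambda e^{-\lambda(u-1)}\phi_u(t)\,du$;
- $\delta(x):=\lambda B_x(x)$.

**Proposition 4.2.** *QV is valid, and $S_2(\beta)\ge(1+\sqrt2-o(1))\beta\ln(1/\beta)$.*

*Proof.* A truthful agent integrates over exactly those $u\ge1$ with $\phi_u(t)\ge0$. This gives (i).

Put $v=v(x)$ and $\omega=Ae^{-\lambda(v-1)}\le1/5$. Integration gives
$$B_x(t)=\omega\Big[\phi_v(t)+\frac{2(v-t)}\lambda+\frac2{\lambda^2}\Big],\qquad \delta(x)=\omega\Big[2x^*+\frac2\lambda\Big]\le\frac45 .$$
Since $\phi_v(0)=2xx^*$ and $v\ge x$, we get $B_x(0)\ge x\delta(x)$. Moreover $B_x'(t)=\omega(4t-2v-2/\lambda)\ge-1$, so $f(t)=t+B_x(t)$ is nondecreasing on $[0,1]$. Its Bernstein coefficients start at $B_x(0)$ and have increments $f'(0)/2$ and $f'(1)/2$. This gives (ii).

For $A=1/5$, every type has $b\ge\frac{2}{5\lambda^2}e^{-(\sqrt2-1)\lambda}$. Choose $\lambda$ to make this bound equal to $\beta$, so that $\lambda\sim(1+\sqrt2)\ln(1/\beta)$. Reduce $A$ until the bias is $\beta$. The saving is then $\lambda\beta$. ∎

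### 4.2 Lower Bounds on Verification

The next three lemmas are also used in Section 5. The first passes to the *odds* $z=t/(1-t)$. For $z\ge0$ define
$$P_x(z):=(1+z)^kB_x(t),\qquad h(z):=(1+z)^kb(t).$$

**Lemma 4.3.** *In a valid mechanism, $h$ is locally Lipschitz on $(0,\infty)$ and $b$ is locally Lipschitz on $(0,1)$. If $k\ge3$, then $P_x'''(z)\ge-6D_ke^{2kz}$ for all $z\ge0$.*

*Proof.* We have $P_x(z)=Q_x(z)-z(1+z)^{k-1}$, where $Q_x(z)=\sum_j\binom kjc_jz^j$ has nonnegative coefficients by (ii). By (i), $h(z)+z(1+z)^{k-1}=\max_xQ_x(z)$. This function is finite and convex, which gives the first two claims.

The last claim follows from $Q_x'''\ge0$ and
$$\tfrac16\big[z(1+z)^{k-1}\big]'''=D_k(1+z)^{k-3}+\tfrac{k-3}{3}D_k\,z(1+z)^{k-4}\le D_ke^{2kz}.\qquad∎$$

The second lemma bounds what type $0$ can earn from a report, given that a third type must not profit from the same report.

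**Lemma 4.4.** *Let $f\ge0$ be defined on an interval with left endpoint $0$, and let $P\le f$ be a polynomial. Suppose $P(r)=f(r)$ at an interior point $r$ where $f$ is differentiable. Let $y\ne r$ be a positive point of the interval, and suppose $P'''\ge-6C$ on $[0,\max\{r,y\}]$. Then*
$$\frac{P(0)}r\le\frac{f(r)}r-\frac{y}{y-r}f'(r)+\frac{r\,f(y)}{(y-r)^2}+Cry .$$

*Proof.* Since $f-P$ is minimized at $r$, we have $P'(r)=f'(r)$. The quadratic
$$H(z)=P(r)+P'(r)(z-r)+\frac{P(y)-P(r)-P'(r)(y-r)}{(y-r)^2}(z-r)^2$$
agrees with $P$ at $y$, and to first order at $r$. The remainder formula for Hermite interpolation [8] gives $P(0)-H(0)=-\frac16P'''(\zeta)r^2y$ for some $\zeta\in[0,\max\{r,y\}]$. This is at most $Cr^2y$. Since $P(y)-P(r)\le f(y)$,
$$H(0)\le f(r)-\frac{ry}{y-r}f'(r)+\frac{r^2f(y)}{(y-r)^2}.$$
Add the two bounds and divide by $r$. ∎

The third lemma converts the derivative term into bias. Let $\Lambda>0$, and let $\rho$ be positive, bounded and piecewise continuous on $[r_0,r_1]$. We call $R$ a *$(\Lambda,\rho)$-variable* if it takes values in $[r_0,r_1]$ and has distribution function
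$$F(r)=\exp\Big(-\Lambda\int_r^{r_1}\rho\Big).$$
It has an atom of mass $F(r_0)$ at $r_0$, and density $\Lambda\rho F$ elsewhere.

**Lemma 4.5.** *If $f\ge0$ is Lipschitz on $[r_0,r_1]$, then $E[-f'(R)/\rho(R);\,R>r_0]\le\Lambda E[f(R)]$.*

*Proof.* The left side is $-\Lambda\int f'F$. Integration by parts turns it into $\Lambda(E[f(R)]-f(r_1))$. ∎

*Proof of Theorem 1.1, parts 1 and 2.* By Propositions 4.1 and 4.2, it remains to bound the saving from above. Fix a small $\varepsilon>0$. In each case we specify $p$ and consider any valid mechanism with bias at most $\beta$.

For $k=1$, let the type be a $(\Lambda,1)$-variable on $[\varepsilon,1-\varepsilon]$, with $\Lambda=\ln(1/\beta)/(1-2\varepsilon)$. Its atom has mass $\beta$. Wherever $b$ is differentiable, $B_x$ is its tangent line, so (ii) gives $\delta(x)\le b(x)/x-b'(x)$. Using $\delta\le1$ at the atom and Lemma 4.5 elsewhere,
$$\mathrm{sav}\le\beta+(\Lambda+1/\varepsilon)\beta .$$
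Let $\beta\to0$ and then $\varepsilon\to0$.

For $k=2$, let $\rho(r)=1-r/r^*=v'(r)$ on $[\varepsilon,2^{-1/2}-\varepsilon]$. Its integral $I_\varepsilon$ tends to $\sqrt2-1$ as $\varepsilon\to0$. Let $R$ be a $(\Lambda,\rho)$-variable with $\Lambda=\ln(1/\beta)/I_\varepsilon$, so the atom again has mass $\beta$. The type is $R$ or $R^*$, with equal probability. The bias is therefore $E[f(R)]$, where $f(r)=\frac12(b(r)+b(r^*))$.

Apply Lemma 4.4 to $b$ twice, with $C=0$: at the report $r$ with $y=r^*$, and at the report $r^*$ with $y=r$. The two derivative terms are
$$-\frac{b'(r)}{\rho(r)}\qquad\text{and}\qquad\frac{r}{r^*-r}\,b'(r^*)=-\frac1{\rho(r)}\frac{d}{dr}b(r^*).$$
Since $r\ge\varepsilon$ and $r^*-r\ge\varepsilon$, there is a constant $C_\varepsilon$ such that for almost every $r$,
$$\tfrac12\big(\delta(r)+\delta(r^*)\big)\le-f'(r)/\rho(r)+C_\varepsilon f(r).$$
Lemma 4.5 gives $\mathrm{sav}\le\beta+(\Lambda+C_\varepsilon)\beta$. Let $\beta\to0$ and then $\varepsilon\to0$, and note that $1/(\sqrt2-1)=1+\sqrt2$. ∎

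## 5 Verification with Three or More Questions

Throughout this section $k\ge3$ and $\theta:=\beta\sqrt{D_k}$. We will use the inequality $D_m\ge m^2/9$, which holds for all $m\ge3$.

### 5.1 The Exponential-Cubic Class

We use an exponential rule below a threshold $\tau$ and a cubic rule above it. Informally, the cubic rule can skip a fraction $\eta\approx D_k\tau^2$ of its audits with no bias. On $[0,\tau]$ the skipping probability falls from $1$ to about $\eta$, so there a unit of bias buys about $\ln(1/\eta)/\tau$ units of saving. Balancing $D_k\tau^2$ against $\beta\ln(1/\eta)/\tau$ produces the exponent $2/3$.

**The Exponential-Cubic (EC) mechanism.** Fix $\varepsilon\in(0,1/2)$. Given a small parameter $\eta>0$, put
$$L:=\ln\frac1\eta,\qquad \tau:=\frac{\max\{\eta L,\sqrt{\eta/D_k}\}}{1-\varepsilon},\qquad \gamma:=\frac{\tau}{(1-\varepsilon)L},\qquad \mu:=e^{-\tau/\gamma}=\eta^{1-\varepsilon}.$$
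The mechanism uses the first $m:=\min\{k,\lceil\eta^{-1/2}\rceil\}$ questions. It is designed to have
$$b(t)=\gamma\big(e^{-t/\gamma}-\mu\big)^+ .$$

- *Reports $x\le\tau$.* Set $\delta(x)=e^{-x/\gamma}$, $M_G(x,\bot)=x+b(x)/\delta(x)$ and $M_G(x,s)=s_1$.
- *Reports $x>\tau$.* Call $x$ *near* if $x\le L^2\tau$, and *far* otherwise. Let $\sigma=\tau$ for near reports and $\sigma=b(0)$ for far ones. Set $\delta(x)=\eta$ and $w=\eta x$. The grades are given by Lemma 2.1, with $m$ in place of $k$, applied to
$$B_x(t):=w\,(1-t)^{m-3}\,(1-t/x)^2\,(1-t-t/\sigma).$$

**Proposition 5.1.** *There is $\eta_0>0$, depending only on $\varepsilon$, such that EC is valid for all $\eta\le\eta_0$. It satisfies $\delta(x)\ge\eta+b(x)/\gamma$ for every $x$.*

*Proof.* Choose $\eta_0$ so that every $\eta\le\eta_0$ satisfies
$$L\ge6,\qquad \eta L^2\le\mu\le\varepsilon,\qquad 4\sqrt\eta\le\varepsilon .$$
The inequality for $\delta$ is immediate: $\delta=\mu+b/\gamma$ on $[0,\tau]$, and $b=0$ above $\tau$.

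We record some estimates for $x>\tau$. Since $b(0)\le\gamma\le\tau$, we have $\sigma\le\tau<x$. Also $b(0)\ge(1-\varepsilon)\gamma=\tau/L\ge\eta/(1-\varepsilon)$. Hence
$$\text{near: }\ \frac w\sigma\le\mu,\quad x\sigma\ge\tau^2;\qquad\qquad\text{far: }\ \frac w\sigma\le1-\varepsilon,\quad x\sigma\ge L\tau^2.\tag{1}$$
Furthermore,
$$\eta/\tau^2\le(1-\varepsilon)^2D_m .\tag{2}$$
For $m=k$ this follows from the definition of $\tau$. For $m<k$ it follows from $\tau\ge\eta L/(1-\varepsilon)$ and $D_m\ge1/(9\eta)$.

*Truthfulness.* In both ranges $B_x(x)=b(x)\ge0$, so we must show that $B_x\le b$.

For $x\le\tau$, the line $B_x(t)=b(x)-\delta(x)(t-x)$ is tangent to the convex function $\gamma(e^{-t/\gamma}-\mu)$, and therefore lies below $b$. The cases $x=\tau$ and $x=0$ give
$$\mu(\tau-t)\le b(t),\qquad b(0)-t\le b(t).\tag{3}$$

Now let $x>\tau$. If $t\ge\sigma$, then $B_x(t)\le0$. If $t<\sigma$, the factors $(1-t)^{m-3}$ and $(1-t/x)^2$ lie in $[0,1]$, so $B_x(t)\le\frac w\sigma(\sigma-t)$. By (1), this is at most the first line in (3) for near reports, and at most the second for far reports.

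*Limited liability.* For $x\le\tau$ the grades are nonnegative, and $M_G(x,\bot)\ge x$. For $x>\tau$ we verify (ii). Put $\nu=(1-x)/x$ and $z=t/(1-t)$. Then
$$B_x(t)=(1-t)^m\,w(1-\nu z)^2(1-z/\sigma)=(1-t)^m\sum_ja_jz^j,$$
where
$$a_0=w,\qquad a_1=-2w\nu-\frac w\sigma,\qquad a_2=w\nu^2+\frac{2w\nu}\sigma,\qquad a_3=-\frac{w\nu^2}\sigma,$$
and $a_j=0$ for $j>3$. The Bernstein coefficients of $t+B_x(t)$ are $c_j=j/m+a_j/\binom mj$. In particular $c_0=w=x\delta(x)$.

By (1), (2) and $w\nu\le\eta$,
$$|a_1|\le2\eta+1-\varepsilon,\qquad |a_3|\le\frac{\eta}{x\sigma}\le(1-\varepsilon)^2D_m .$$
Since $\binom m3=mD_m/3$, we obtain $mc_1\ge\varepsilon-2\eta$ and $mc_3\ge3\varepsilon$. Every other $j\ge1$ has $mc_j\ge2$. All of these bounds are at least $2\sqrt\eta\ge mw$, which proves (ii). ∎

**Proposition 5.2.** *Let $\Psi:=\min\{2\sqrt\beta,\Phi(\theta)\}$. Then $S_k(\beta)\ge(1-o(1))\Psi$ as $\beta\to0$, uniformly in $k\ge3$.*

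*Proof.* Fix $p$ and $\varepsilon$. If EC with parameter $\eta_0$ has bias at most $\beta$, we use it. It saves at least $\eta_0$, which exceeds $\Psi$ for small $\beta$.

Otherwise some $\eta<\eta_0$ gives bias exactly $\beta$, because the bias is continuous in $\eta$ and tends to $0$ with $\eta$. By Proposition 5.1 and the AM–GM inequality,
$$\mathrm{sav}\ge\eta+(1-\varepsilon)^2\min\Big\{\frac\beta\eta,\frac{\theta L}{\sqrt\eta}\Big\}\ge(1-\varepsilon)^2\min\Big\{2\sqrt\beta,\ 3\Big(\frac{\theta L}2\Big)^{2/3}\Big\}.$$
If $\eta\ge\Psi$, the first inequality already suffices. So assume $L\ge\ln(1/\Psi)$. We have, uniformly in $k$,
$$\ln(1/\Psi)\ge\big(\tfrac23-o(1)\big)\ln(e+1/\theta).$$
This follows from $\Psi\le2\sqrt\beta$ when $\theta\ge\sqrt\beta$, and from $\Psi\le\Phi(\theta)$ when $\theta<\sqrt\beta$. Hence $3(\theta L/2)^{2/3}\ge(1-o(1))\Phi(\theta)$. None of these estimates depends on $p$, and $\varepsilon$ is arbitrary. ∎

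### 5.2 The Matching Lower Bound

Lemma 4.4 bounds the saving at one type by the bias at another. The hard distribution must put mass on that second type, whose saving must then be bounded in turn. We handle this by repeating one distribution at geometrically growing scales, with geometrically decreasing weights.

**Proposition 5.3.** *$S_k(\beta)\le(1+o(1))\Phi(\theta)$ as $\theta\to0$, uniformly in $k\ge3$.*

*Proof.* In this proof, set
$$\eta:=\Big(\frac{\theta\ln(1/\theta)}3\Big)^{2/3},\qquad L:=\ln\frac1\eta,\qquad\tau:=\sqrt{\eta/D_k}.$$
Then $L\sim\frac23\ln(1/\theta)$, and
$$\Phi(\theta)\sim3\eta,\qquad \frac{L\beta}\tau=\frac{L\theta}{\sqrt\eta}\sim2\eta,\qquad k\tau\le3\sqrt\eta.\tag{4}$$
Fix $\varepsilon\in(0,1/10)$. Asymptotic notation below refers to $\theta\to0$ and may depend on $\varepsilon$, but on nothing else.

*The distribution.* Let $\alpha=1+\varepsilon$ and $N=\lceil\log_\alpha(1/\varepsilon)\rceil$. Define
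$$K(r):=\begin{cases}\alpha^N&\varepsilon\le r<1-\varepsilon,\\ \alpha&1-\varepsilon\le r\le1,\end{cases}\qquad \rho:=1-\frac1K,\qquad\Lambda:=\frac L{1-4\varepsilon}.$$
Let $R$ be a $(\Lambda,\rho)$-variable on $[\varepsilon,1]$. Since $\int\rho\ge1-3\varepsilon$, its atom has mass $o(\eta)$. Since $\Lambda\to\infty$, we have $\Pr[R<1-\varepsilon]\to0$, and so $E[K(R)]=\alpha+o(1)$.

Independently draw a level $J\ge0$ with $\Pr[J=j]=\pi_j:=(1-\varepsilon)\epsilon_j$, where $\epsilon_j:=\varepsilon^j$. Put $\tau_j=\alpha^j\tau$. Let $p$ be the distribution of the type whose odds are $\tau_JR$. Consider any valid mechanism with bias at most $\beta$ on $p$.

*High levels.* Let $\ell=\lceil2L/\ln(1/\varepsilon)\rceil$. The levels above $\ell$ have total probability at most $\eta^2$, so they contribute $o(\eta)$ to the saving.

Since $2\ln\alpha/\ln(1/\varepsilon)<1/4$, the last bound in (4) gives $k\tau_{\ell+N}=O(\eta^{1/4})$. Hence $(1+z)^k$ and $e^{2kz}$ are both $1+o(1)$ for $z\le\tau_{\ell+N}$. Writing $H_j:=E[h(\tau_jR)]$, the bias constraint yields
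$$\sum_{j\le\ell+N}\pi_jH_j\le(1+o(1))\beta .\tag{5}$$

*A single level.* Fix $j\le\ell$. Let $z=\tau_jr$, and let $x=z/(1+z)$ be the corresponding type. By (ii), $\delta(x)/(1+z)\le P_x(0)/z$. Apply Lemma 4.4 to $P_x\le h$ at the point $z$, with $y=K(r)z$ and with the constant $C=D_ke^{2ky}$ from Lemma 4.3. For almost every $r$,
$$\frac{\delta(x)}{1+z}\le\frac{h(z)}z-\frac{h'(z)}{\rho(r)}+\frac{h(K(r)z)}{(K(r)-1)^2z}+(1+o(1))D_kK(r)z^2 .$$

We bound the expectations of the four terms on the event $R>\varepsilon$.

- The first is at most $H_j/(\varepsilon\tau)$, because $z\ge\varepsilon\tau$.
- The second is at most $\Lambda H_j/\tau_j\le\Lambda H_j/\tau$, by Lemma 4.5 applied to $r\mapsto h(\tau_jr)$.
- The third is at most $(H_{j+1}+H_{j+N})/(\varepsilon^3\tau)$, because $K(r)z$ equals $\tau_{j+1}r$ or $\tau_{j+N}r$, and $h\ge0$.
- The fourth is at most $(1+o(1))\alpha^{2j+1}\eta$, because $D_kz^2\le\alpha^{2j}\eta$.

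Using $\delta\le1$ at the atom, we conclude that
$$E[\delta\mid J=j]\le o(\eta)+(1+o(1))\Big[\frac{(\Lambda+\varepsilon^{-1})H_j+\varepsilon^{-3}(H_{j+1}+H_{j+N})}\tau+\alpha^{2j+1}\eta\Big].$$

*Summing the levels.* Multiply by $\pi_j$ and sum over $j\le\ell$. Since $\pi_j=\varepsilon^{-1}\pi_{j+1}=\varepsilon^{-N}\pi_{j+N}$, inequality (5) bounds the terms involving $H_{j+1}$ and $H_{j+N}$ by $O(\beta/\tau)$. Thus
$$\mathrm{sav}\le o(\eta)+(1+o(1))\Big[\frac{(\Lambda+O(1))\beta}\tau+\frac{\alpha(1-\varepsilon)}{1-\varepsilon\alpha^2}\,\eta\Big].$$
By (4), the right side equals
$$\Big(\frac2{1-4\varepsilon}+\frac{\alpha(1-\varepsilon)}{1-\varepsilon\alpha^2}+o(1)\Big)\eta .$$
The sum of the two fractions tends to $3$ as $\varepsilon\to0$, and $3\eta\sim\Phi(\theta)$. ∎

*Proof of Theorem 1.1, part 3.* Proposition 5.2 gives one direction. If $\Phi(\theta)\ge2\sqrt\beta$, Proposition 2.2 gives the other. Otherwise $\theta^{2/3}\le\Phi(\theta)<2\sqrt\beta$, so $\theta\to0$ uniformly in $k$, and Proposition 5.3 applies. ∎

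### 5.3 Consequences

*How long should an audit be?* Put
$$k^*(\beta):=\frac{16}{3\sqrt3}\cdot\frac{\beta^{-1/4}}{\ln(1/\beta)}.$$

**Corollary 5.4.** *If $\beta\to0$ and $k/k^*(\beta)\to\kappa\in[0,\infty]$, then $S_k(\beta)/S_\infty(\beta)\to\min\{1,\kappa^{2/3}\}$.*

*Proof.* For $0<\kappa<\infty$ we have $\theta\sim\beta k/\sqrt2$ and $\ln(1/\theta)\sim\frac34\ln(1/\beta)$. So $\theta\ln(1/\theta)\sim\kappa\sqrt{8/3}\,\beta^{3/4}$, and $\Phi(\theta)\sim2\kappa^{2/3}\sqrt\beta$. The two extreme cases follow because $S_k$ is nondecreasing in $k$ and at most $S_\infty$. ∎

*Answering wrongly on purpose.* The mechanisms of [10] have grades that are nondecreasing in the score, so an agent cannot gain by underperforming. Validity does not require this property. The proofs above show that CC, EV and QV have it, whereas EC need not. Imposing it costs at most a constant factor.

**Proposition 5.5.** *For $k\ge3$, valid mechanisms whose grades are nondecreasing in every score can save $(3^{-1/3}-o(1))S_k(\beta)$ on every $p$, with bias at most $\beta$. The error term vanishes as $\beta\to0$, uniformly in $k$.*

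*Proof.* In EC, replace $D_k$ by $D_k/3$ in the definition of $\tau$. Then (1) is unchanged, and (2) holds with $D_m/3$ in place of $D_m$, since $L^2\ge27$. So the mechanism remains valid.

We already know that $c_0\le c_1$. The signs of the $a_j$ give $c_1\le c_2$ and $c_3\le c_4\le\cdots\le c_m$. For the remaining step,
$$m(c_3-c_2)=1-\frac{3|a_3|}{D_m}-\frac{2a_2}{m-1}\ge\varepsilon-\frac{2a_2}{m-1}.$$
By (1) and (2),
$$w\nu^2\le\frac\eta\tau\le\sqrt{\eta D_m},\qquad \Big(\frac{w\nu}\sigma\Big)^2=\frac w\sigma|a_3|\le\max\Big\{\mu,\frac1L\Big\}D_m .$$
As $\sqrt{D_m}\le m-1$, the ratio $a_2/(m-1)$ tends to $0$ with $\eta$, uniformly in $k$. After reducing $\eta_0$, the grade is therefore nondecreasing in the number of correct answers. The extension to nonbinary scores preserves monotonicity.

The proof of Proposition 5.2 now applies with $\theta/\sqrt3$ in place of $\theta$, and $\Phi(\theta/\sqrt3)\ge3^{-1/3}\Phi(\theta)$. ∎

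## 6 Conclusion

We determined, to first order in the worst case, how many audits a small bias can save under limited liability, for audits of every length. With one or two questions, the saving exceeds the bias by only a logarithmic factor. From three questions on, audits can be skipped even among types that receive no bias, and the gain becomes polynomial.

These bounds concern the hardest type distribution, and a particular population may allow larger savings. We have not found the optimal mechanism for a given distribution when $k\ge2$, or the exact constant for monotone grades when $k\ge3$.
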